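\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Card}{\operatorname{Card}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Infinite spectral sets and noise filters]{Infinite Tsirelson spectral sets and the inversion of noise filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To a causal filter $B\mapsto B+\int_0^\cdot\dot u_s\,ds$ of the Wiener noise which satisfies Girsanov's condition, we attach spectral measures which may charge infinite compact sets. Lassalle's spectral inequality, when its right-hand side is finite, becomes an identity whose missing term is the mass of these sets. Our main result is that, if $\dot u\in L^p[0,1]$ almost surely for some $p\in(2,\infty]$, then the gaps $g_n$ of almost every infinite spectral set satisfy $\sum g_n^{\alpha}=\infty$, where $\alpha=(p-2)/(2p-2)$, and $\alpha=1/2$ for $p=\infty$. The almost sure convergence of this series is therefore necessary and sufficient for a realizable inverse to exist. The gauge $r^\alpha$ is optimal among concave gauges. We give applications to the innovation problem, to limits of invertible filters and to Tanaka's equation.
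\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Noise filtering, spectral sets, causal invertibility, innovation process.\\
\textbf{Mathematics Subject Classification:} 60H30; 60G35; 60H10.

\section{Introduction}

We study when the input of a causal nonlinear filter can be recovered in real time from its output. The input is a real Brownian motion $(B_t)_{t\in[0,1]}$, and the output is $Y=B+\int_0^\cdot\dot u_s\,ds$, where $\dot u_s$ is a functional of the past of $B$. Let $f_Y$ be the density of the law of $Y$ with respect to the \textsc{Wiener} measure, $\rho_{f_Y}$ its \textsc{Tsirelson} spectral measure, and $J([0,t])$ the set of compact subsets of $[0,t]$. Assume that the drift has finite mean energy and satisfies \textsc{Girsanov}'s condition, and that $f_Y$ is square integrable. Theorem~4.1 of \textsc{Lassalle} \cite{Las} then states that
\begin{equation}\label{source}
\rho_{f_Y}(J([0,t]))\le E_\PP\Big[\exp\Big(\int_0^t\dot u_s\,dY_s-\frac12\int_0^t\dot u_s^2\,ds\Big)\Big],
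\end{equation}
with equality exactly when the filter has a realizable inverse on $[0,t]$. In that case the inverse gives unbiased estimators of a deterministic signal added to the input. This criterion involves the mass of $J([0,t])$, but not the shape of the spectral sets. We address two questions:
\begin{enumerate}[{\bf (1)}]
\item Is the difference between the two sides of \eqref{source} itself a spectral mass?
\item If so, which sets can carry it? Any restriction on these sets reduces what has to be checked in order to invert the filter.
\end{enumerate}

Concerning $(1)$, we associate to each square integrable functional of the \emph{input} a spectral measure relative to the \emph{output}. It is carried by finite sets and by closures of infinite sequences $t_1>t_2>\cdots$. When the right-hand side of \eqref{source} is finite, it is the total mass of such a measure, and the left-hand side is the mass of the finite sets. A variant, defined under \textsc{Girsanov}'s condition alone, gives a random compact set which is almost surely finite if and only if the inverse exists.

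Our main contribution is the answer to $(2)$. If $\dot u\in L^p[0,1]$ almost surely, with $2<p\le\infty$, then almost every infinite spectral set satisfies
\begin{equation}\label{alpha}
\sum_n(t_n-t_{n+1})^{\alpha_p}=\infty,\qquad\text{where }\ \alpha_p:=\frac{p-2}{2p-2},\quad\alpha_\infty:=\frac12 .
\end{equation}
So it is not necessary to prove equality in \eqref{source}: the almost sure convergence of this series is enough (Theorem~\ref{main}). For example, a filter with bounded drift is invertible as soon as its spectral set has upper box dimension less than $1/2$ almost surely. Theorem~\ref{sharp} determines all the concave gauges which can replace $r^{\alpha_p}$.

Other criteria in the form of an equality are known. They include the causal \textsc{Monge--Amp\`ere} equation \cite{FUZ} and the equality of entropy and energy of \textsc{\"Ust\"unel} \cite{U09}, extended in \cite{Las12}. Sufficient conditions based on the regularity of the drift are in \cite{UZ}; we assume no regularity. The iteration of the predictable representation, on which our construction rests, is classical in the study of chaos expansions (see \cite[Ch.~XXI]{DMM}). For Markovian equations, \textsc{Veretennikov} and \textsc{Krylov} \cite{VK} characterized strong solutions by the vanishing of the remainder of this iteration; see \cite{Kr} for recent developments. Our finiteness criterion is of the same nature as these results. Infinite spectral sets are the mark of nonclassical noises \cite{Ts04}, and they were studied for particular flows by \textsc{Warren} \cite{Wa} and by \textsc{Warren} and \textsc{Watanabe} \cite{WW}. We know of no earlier form of \eqref{alpha}. The plan of its proof is inspired by \textsc{Cook}'s method in scattering theory \cite{Cook}, and the examples which show its optimality are rescalings of \textsc{Tsirelson}'s drift \cite{Ts75}.

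Section~\ref{S2} contains the notation. In Section~\ref{S3} we build the spectral measures and prove \eqref{alpha}. Section~\ref{S4} gives the inversion theorem and its optimality, and Section~\ref{S5} deals with the innovation problem. Section~\ref{S6} treats limits of invertible filters, in terms of the classical measures $\rho_f$ only, and \textsc{Tanaka}'s equation with a path-dependent drift.

\section{Preliminaries and notation}\label{S2}

\subsection{Stochastic processes}
Let $B$ be a real Brownian motion on $[0,1]$ under $\PP$, and $(\F_t)$ its augmented filtration. Unless otherwise stated, random variables are $\F_1$-measurable. We write $\mu_W$ for the \textsc{Wiener} measure and $H^1$ for the \textsc{Cameron--Martin} space. Stochastic integrals which depend on a parameter are taken in jointly measurable versions. We refer to \cite{RY} for stochastic calculus.

An $(\F_t)$-Brownian motion has the \emph{representation property} if every local martingale is a constant plus a stochastic integral with respect to it. This holds for $B$. After an equivalent change of probability, it holds for the \textsc{Girsanov} transform of $B$, still in the filtration $(\F_t)$. Indeed, a local martingale for the new probability is a quotient of two $\PP$-local martingales, to which \textsc{It\^o}'s formula applies.

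\subsection{Spectral measures and their sets}
Let $\Delta_n:=\{\bt=(t_1,\dots,t_n):1>t_1>\dots>t_n>0\}$. By convention $\Delta_0$ is a point of mass one, and $t_0=1$. Any $f\in L^2(\mu_W)$ has a chaos expansion
$$f=\sum_{n\geq0}\int_{\Delta_n}c(\bt)\,dW_{t_n}\cdots dW_{t_1}.$$
Its \textsc{Tsirelson} spectral measure $\rho_f$ is the image of the measure $|c(\bt)|^2d\bt$ on $\bigcup_n\Delta_n$ under $\bt\mapsto\{t_1,\dots,t_n\}$. It is a measure on the space $\Comp([0,1])$ of compact subsets of $[0,1]$, with the \textsc{Hausdorff} topology.

Let $\mathcal S$ be the set of empty, finite or infinite strictly decreasing sequences in $(0,1)$. Completing the finite ones by zeros makes $\mathcal S$ a Borel subset of $[0,1]^{\mathbb N}$. We identify a sequence with the closure $K$ of the set of its nonzero terms; this is a Borel injection of $\mathcal S$ into $\Comp([0,1])$. A \emph{cylinder} is a Borel subset of $\mathcal S$ which depends on finitely many coordinates. We put
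$$n_s(K):=\Card(K\cap(s,1]),\qquad G_\varphi(K):=\sum_{n\ge1:\ t_{n+1}>0}\varphi(t_n-t_{n+1}),$$
and we write $G_\alpha$ when $\varphi(r)=r^\alpha$. The exponent $\alpha_p$ is defined by \eqref{alpha} for $2\le p\le\infty$.

\subsection{Filters}
A \emph{filter} is given by an $(\F_t)$-predictable process $\dot u$ with $\int_0^1\dot u_s^2ds<\infty$ a.s. Its output is $Y=\mathbf F^u(B):=B+\int_0^\cdot\dot u_sds$, and $(\G_t)$ is the augmented filtration of $Y$. For $h\in H^1$ we put $Y^h:=\mathbf F^u(B+h)$. A \emph{realizable inverse on $[0,t]$} is an adapted map $\mathbf H^u$ with $B_r=H^u_r(Y)$ for $r\le t$, a.s. It exists if and only if $\F_r=\G_r$ for all $r\le t$. Set
$$Z_t:=\exp\Big(\int_0^t\dot u_s\,dY_s-\frac12\int_0^t\dot u_s^2\,ds\Big).$$
Throughout the paper, filters are assumed to satisfy \textsc{Girsanov}'s condition
\begin{equation}\label{Gir}
E_\PP[1/Z_1]=1 .
\end{equation}
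In \cite{Las} this condition is imposed at the time $t$ under study. That case reduces to ours by setting $\dot u=0$ after $t$.

Under $\QQ:=Z_1^{-1}\PP$, the output $Y$ is an $(\F_t)$-Brownian motion with the representation property, and $Z$ is the density process of $\PP$ with respect to $\QQ$. The norm of the complex space $L^2(\QQ)$ is denoted by $\|\cdot\|$. The density $f_t$ of the $\PP$-law of $(Y_r)_{r\le t}$ with respect to the \textsc{Wiener} measure satisfies
\begin{equation}\label{ft}
f_t(Y)=E_\QQ[Z_t|\G_t]=E_\QQ[Z_t|\G_1].
\end{equation}
If $f_Y\in L^2(\mu_W)$, then $\rho_{f_t}$ is the restriction of $\rho_{f_Y}$ to $J([0,t])$.

\section{Spectral measures of functionals of the input relative to the output}\label{S3}

Let $\mathcal H_n$ be the space of kernels $(a_\bt)\in L^2(\Delta_n\times\Omega,d\bt\otimes\QQ)$ such that $a_\bt$ is $\F_{t_n}$-measurable. Starting from $\psi\in L^2(\QQ)=\mathcal H_0$, the representation property defines kernels $(\psi_\bt)\in\mathcal H_n$ recursively by
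\begin{equation}\label{iter}
\psi_\bt=c(\bt)+\int_0^{t_n}\psi_{\bt,s}\,dY_s,\qquad c(\bt):=E_\QQ[\psi_\bt],\qquad\bt\in\Delta_n .
\end{equation}
Each step is a unitary map from $\mathcal H_n$ onto $L^2(\Delta_n)\oplus\mathcal H_{n+1}$. The first $n$ steps thus give a unitary map
$$U_n:L^2(\QQ)\to L^2(\Delta_0)\oplus\dots\oplus L^2(\Delta_{n-1})\oplus\mathcal H_n .$$
Consider the measure on $[0,1]^n$ which equals $\|\psi_\bt\|^2d\bt$ on $\Delta_n$, and $|c(\bt)|^2d\bt$ on $\Delta_k\times\{0\}^{n-k}$ for $k<n$. These measures are consistent, because $\|\psi_\bt\|^2=|c(\bt)|^2+\int_0^{t_n}\|\psi_{\bt,s}\|^2ds$.

\begin{definition}
The \emph{spectral measure of $\psi$ relative to $Y$} is the projective limit $\sigma_\psi$ of these measures. It is carried by $\mathcal S$, and its mass is $\|\psi\|^2$.
\end{definition}

\begin{proposition}\label{P1}
Let $\psi\in L^2(\QQ)$ and $s\in[0,1)$.
\begin{enumerate}[(i)]
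\item There are linear contractions $\Pi_A$ of $L^2(\QQ)$, additive in the Borel set $A\subset\mathcal S$, such that $\sigma_{\Pi_A\psi}=1_A\sigma_\psi$.
\item If $\psi$ is $\F_t$-measurable, then $\sigma_\psi$ is carried by $J([0,t])$.
\item $\Pi_{\{n_s=k\}}$ is the orthogonal projection on $L^2(\F_s)\otimes\mathcal C^s_k$, where $\mathcal C^s_k$ is the $k$-th chaos of $(Y_r-Y_s)_{r\ge s}$, and
$$\Pi_{\{n_s<\infty\}}\psi=E_\QQ[\psi|\F_s\vee\G_1].$$
On $\{n_s=k\}$, the points $t_1,\dots,t_k$ have density $\|E_\QQ[\psi_\bt|\F_s]\|^2$ under $\sigma_\psi$. The restriction of $\sigma_\psi$ to finite sets is $\rho_f$, where $f(Y)=E_\QQ[\psi|\G_1]$.
\item $\displaystyle\sum_{k\ge0}\int_{\Delta_k\cap\{t_k>s\}}\big|E_\QQ[\psi_\bt|\F_s]\big|^2d\bt\le E_\QQ\big[|\psi|^2\big|\F_s\big]$ a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
If $A$ depends on the first $n$ coordinates, define $\Pi_A\psi$ by multiplying each component of $U_n\psi$ by $1_A$. Multiplying $\psi_\bt$ by a deterministic factor multiplies $c(\bt)$ and $\psi_{\bt,s}$ by the same factor. Hence $\Pi_A$ does not depend on $n$, it is an orthogonal projection, and (i) holds for cylinders. Moreover $\|\Pi_A\psi-\Pi_{A'}\psi\|^2=\sigma_\psi(A\triangle A')$.

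For a Borel set $A$, choose cylinders $A_j$ with $\sigma_\psi(A\triangle A_j)\to0$ and put $\Pi_A\psi:=\lim\Pi_{A_j}\psi$. The same $A_j$ can be used for finitely many vectors, so linearity and additivity pass to the limit. For a cylinder $C$ we get $\sigma_{\Pi_A\psi}(C)=\lim\|\Pi_{C\cap A_j}\psi\|^2=\sigma_\psi(C\cap A)$. This proves (i). Assertion (ii) holds because $\psi_{t_1}=0$ for $t_1>t$.

The set $\{n_s=k\}$ is the cylinder $\{t_k>s\ge t_{k+1}\}$. For $t_k>s$ we have $c(\bt)+\int_0^s\psi_{\bt,r}dY_r=E_\QQ[\psi_\bt|\F_s]$. This gives the stated density, as well as
\begin{equation}\label{proj}
\Pi_{\{n_s=k\}}\psi=\int_{\Delta_k\cap\{t_k>s\}}E_\QQ[\psi_\bt|\F_s]\,dY_{t_k}\cdots dY_{t_1}.
\end{equation}
The range of this projection consists of all the $k$-fold integrals over $(s,1)$ with an $\F_s$-measurable kernel, so it is $L^2(\F_s)\otimes\mathcal C_k^s$. The sum of these spaces is $L^2(\F_s\vee\G_1)$, and $s=0$ gives the last assertion of (iii). Finally, the variables \eqref{proj} and the remainder $\psi-E_\QQ[\psi|\F_s\vee\G_1]$ are conditionally orthogonal given $\F_s$. So (iv) follows from the conditional \textsc{It\^o} isometry.
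\end{proof}

So far we have only used that $Y$ is a Brownian motion with the representation property. The next proof uses that $B$ generates $(\F_t)$. We write $\psi$ as an $m$-fold integral with respect to $Y$, and we replace $dY$ by $dB$. The result tends weakly to zero as $m\to\infty$. On the other hand, if the series below converges on the spectral sets of $\psi$, the replacement has little effect in all but the outermost integrals.

\begin{proposition}\label{P2}
Assume that $\dot u\in L^p[0,1]$ a.s., where $2<p\le\infty$. Put $\kappa:=p/(p-2)$, with $\kappa=1$ if $p=\infty$. Let $w_k:\Delta_{k+1}\to(0,1]$, $k\geq1$, be Borel functions, and for infinite $K\in\mathcal S$ set
$$\Gamma_n(K):=\sum_{k\ge n}\Big(w_k(t_1,\dots,t_{k+1})+\int_{t_{k+1}}^{t_k}w_k(t_1,\dots,t_k,s)^{-\kappa}ds\Big).$$
Then, for every $\psi\in L^2(\QQ)$, we have $\Gamma_1(K)=\infty$ for $\sigma_\psi$-almost every infinite $K$.
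\end{proposition}

\begin{proof}
Suppose not. Since $\sigma_\psi=\sigma_{\operatorname{Re}\psi}+\sigma_{\operatorname{Im}\psi}$, we may take $\psi$ real. By Proposition~\ref{P1}(i), we may also assume that $\|\psi\|=1$ and that $\sigma_\psi$ is carried by infinite sets on which $\Gamma_1$ is bounded by a constant. Then all the $c(\bt)$ vanish, and
$$\gamma_n:=\int\Gamma_n\,d\sigma_\psi\longrightarrow0 .$$

\emph{Step 1: localization.} For $L\ge1$ define the stopping time
$$\zeta:=1\wedge\inf\Big\{t:\int_0^t|\dot u_s|^p1_{\{|\dot u_s|>L\}}ds>\tfrac14\Big\}.$$
For $p=\infty$, the integrand means $+\infty$ on $\{|\dot u_s|>L\}$ and $0$ elsewhere. We have $\QQ(\zeta<1)\to0$ as $L\to\infty$, and we fix $L$ such that
\begin{equation}\label{small}
E_\QQ[\psi^21_{\{\zeta<1\}}]\le\tfrac1{16}.
\end{equation}
Put $v:=\dot u1_{[0,\zeta]}$ and $e:=|v|^p1_{\{|v|>L\}}$. Then $\int_0^1e_sds\le\frac14$ and $\int_0^1v_s^2ds\le L^2+\frac14$. Moreover
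\begin{equation}\label{young}
v_s^2/w\le L^2w^{-\kappa}+e_s\qquad\text{for all }w\in(0,1].
\end{equation}
This follows from $\kappa\ge1$ when $|v_s|\le L$, and from \textsc{Young}'s inequality with exponents $p/2$ and $\kappa$ otherwise.

Let $S_t:=Z_{t\wedge\zeta}^{1/2}$ and $\PP':=S_1^2\,\QQ$. Under $\PP'$, the process $B':=Y-\int_0^\cdot v_sds$ is a Brownian motion with the representation property. We have
$$dS=S\big(\tfrac12v\,dY-\tfrac18v^2ds\big).$$

\emph{Step 2: change of integrator.} Fix integers $m>n\ge1$. Define, by downward induction on $k$,
$$\phi_\bt:=\psi_\bt/S_{t_m}\quad(\bt\in\Delta_m),\qquad\phi_\bt:=\int_0^{t_k}\phi_{\bt,s}\,dB'_s\quad(\bt\in\Delta_k,\ 0\le k<m).$$
As the $c(\bt)$ vanish, the \textsc{It\^o} isometry gives $E_{\PP'}[\phi_\bt^2]=\|\psi_\bt\|^2$ at every level $k\le m$. Put
$$\mathcal I_k:=\int_{\Delta_k}E_\QQ[\psi_\bt\,\phi_\bt\,S_{t_k}]\,d\bt,\qquad\text{so that }\ \mathcal I_m=1 .$$

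\emph{Step 3: a lower bound on $\mathcal I_n$.} Let $n\le k<m$, and fix $\bt\in\Delta_k$ outside a null set. For $s<t_k$, write
$$a_s:=\psi_{\bt,s},\quad b_s:=\phi_{\bt,s},\quad w_s:=w_k(\bt,s),$$
and let $M:=\int_0^\cdot a\,dY$ and $N:=\int_0^\cdot b\,dB'$. By \textsc{It\^o}'s formula,
$$d(NS)=S\big(b+\tfrac12vN\big)dY-S\big(\tfrac12vb+\tfrac18v^2N\big)ds .$$
A second application gives
\begin{equation}\label{ito}
E_\QQ[\psi_\bt\phi_\bt S_{t_k}]=E_\QQ\int_0^{t_k}S\Big(ab+\tfrac12v(aN-Mb)-\tfrac18v^2MN\Big)ds .
\end{equation}
Let us justify taking expectations. We have $\sup|M|\in L^2(\QQ)$ and $\sup|N|\in L^2(\PP')$, and $\int v^2ds$ is bounded. Hence $a$, $bS$, $vM$ and $vNS$ belong to $L^2(ds\otimes\QQ)$, and the integrand of \eqref{ito} is integrable. For stopping times $\theta\le t_k$, the variables $N_\theta S_\theta$ are bounded in $L^2(\QQ)$. So the variables $M_\theta N_\theta S_\theta$ are uniformly integrable, and the local martingale part can be removed by stopping.

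Since $w\le1$, the inequality $2|xy|\le x^2+y^2$ and \eqref{young} give
\begin{multline*}
S\,\Big|\tfrac12v(aN-Mb)-\tfrac18v^2MN\Big|\\
\le\tfrac12w\,(a^2+b^2S^2)+\tfrac12(L^2w^{-\kappa}+e)(M^2+N^2S^2).
\end{multline*}
By Step 2, both $a_s^2$ and $b_s^2S_s^2$ have $\QQ$-expectation $\|\psi_{\bt,s}\|^2$. Both $M_s^2$ and $N_s^2S_s^2$ have $\QQ$-expectation $\int_0^s\|\psi_{\bt,r}\|^2dr$. We integrate \eqref{ito} over $\Delta_k$. The term $Sab$ contributes $\mathcal I_{k+1}$, and \textsc{Fubini}'s theorem yields
\begin{align*}
|\mathcal I_k-\mathcal I_{k+1}|\le{}&\int_{\Delta_{k+1}}\Big(w_k(\bt,r)+L^2\int_r^{t_k}w_k(\bt,s)^{-\kappa}ds\Big)\|\psi_{\bt,r}\|^2\,d\bt\,dr\\
&+\frac12\int_0^1\int_{\Delta_k\cap\{t_k>s\}}\Big(E_\QQ[e_sM_s^2]+E_{\PP'}[e_sN_s^2]\Big)d\bt\,ds .
\end{align*}
Now sum over $n\le k<m$. The first line contributes at most $L^2\gamma_n$. Since $M_s=E_\QQ[\psi_\bt|\F_s]$, Proposition~\ref{P1}(iv) bounds the contribution of $M$ by $\frac12E_\QQ[\psi^2\int_0^1e_sds]\le\frac18$.

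The same bound holds for $N$. Indeed, the variable $\phi$ of level $0$ has norm one in $L^2(\PP')$, and its kernels of order at most $m$ relative to $B'$ are the $\phi_\bt$. So Proposition~\ref{P1}(iv) applies to $(\PP',B',\phi)$. We conclude that
\begin{equation}\label{lower}
\mathcal I_n\ge\tfrac34-L^2\gamma_n\qquad\text{for every }m>n .
\end{equation}

\emph{Step 4: an upper bound on $\mathcal I_n$.} For $\bt\in\Delta_k$, the event $\{\zeta<t_k\}$ belongs to $\F_{\zeta\wedge t_k}$. Therefore
\begin{align*}
E_\QQ\int_0^{t_k}\psi_{\bt,s}^21_{\{\zeta<s\}}ds&=E_\QQ\Big[\big(\psi_\bt-E_\QQ[\psi_\bt|\F_{\zeta\wedge t_k}]\big)^21_{\{\zeta<t_k\}}\Big]\\
&\le E_\QQ[\psi_\bt^21_{\{\zeta<t_k\}}].
\end{align*}
By induction and \eqref{small}, $\int_{\Delta_n}E_\QQ[\psi_\bt^21_{\{\zeta<t_n\}}]d\bt\le\frac1{16}$. By the \textsc{Cauchy--Schwarz} inequality, the event $\{\zeta<t_n\}$ thus contributes at most $\frac14$ to $\mathcal I_n$.

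Define $\widetilde\phi_\bt$ as in Step 2, with $(\PP,B,Z^{1/2})$ in place of $(\PP',B',S)$. By the locality of stochastic integrals, $\widetilde\phi_\bt=\phi_\bt$ on $\{\zeta\ge t_k\}$ for $\bt\in\Delta_k$. The rest of $\mathcal I_n$ is therefore
$$\int_{\Delta_n}E_\PP[\chi_\bt\,\widetilde\phi_\bt]\,d\bt,\qquad\text{where }\ \chi_\bt:=1_{\{\zeta\ge t_n\}}Z_{t_n}^{-1/2}\psi_\bt .$$
The kernel $\chi$ belongs to $L^2(d\bt\otimes\PP)$ and does not depend on $m$. The kernel $\widetilde\phi$ has norm one in this space. Each $\widetilde\phi_\bt$ is an $(m-n)$-fold iterated integral with respect to $B$, so it is orthogonal to the chaoses of $B$ of order less than $m-n$. The chaoses of $B$ span $L^2(\PP)$, so the last integral tends to $0$ as $m\to\infty$.

Thus $\limsup_m\mathcal I_n\le\frac14$. With \eqref{lower} this gives $L^2\gamma_n\ge\frac12$ for every $n$, which contradicts $\gamma_n\to0$.
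\end{proof}

\begin{lemma}\label{gap}
Assume that $\dot u\in L^p[0,1]$ a.s., where $2\le p\le\infty$, and let $\psi\in L^2(\QQ)$.
\begin{enumerate}[(i)]
\item $G_{\alpha_p}(K)=\infty$ for $\sigma_\psi$-almost every infinite $K$.
\item Let $\lambda$ be the intensity of $\sigma_\psi$, that is, the sum over $n\ge1$ of the densities of $t_n$ on $(0,1)$. If $\int_0^1\lambda^{1-\alpha_p}ds<\infty$, then $\sigma_\psi$ is carried by finite sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_p$. For $p=2$ we have $\alpha=0$, and both claims are obvious. For $p>2$ we have $\alpha\kappa=1-\alpha$, and we apply Proposition~\ref{P2}. The choice $w_k(\bt,s)=(t_k-s)^\alpha$ gives $\Gamma_1=(1+1/\alpha)G_\alpha$, which proves (i). For (ii), take a finite version of $\lambda$ and $w_k(\bt,s)=(1+\lambda(s))^{-\alpha}$. The integral of $\Gamma_1$ over the infinite sets is then at most $(1+\|\psi\|^2)\int_0^1(1+\lambda)^{1-\alpha}ds<\infty$.
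\end{proof}

\section{First application: existence of a realizable inverse}\label{S4}

Since $E_\QQ[Z_t]=1$, the measure $\Lambda_t:=\sigma_{\sqrt{Z_t}}$ is always defined, and it is a probability on $J([0,t])$. We regard it as the law of the \emph{spectral set of the filter} at time $t$.

\begin{theorem}\label{main}
Let $\mathbf F^u$ be a filter which satisfies \eqref{Gir}, and let $t\in(0,1]$.
\begin{enumerate}[(a)]
\item If $E_\PP[Z_t]<\infty$, then $f_t\in L^2(\mu_W)$, the restriction of $\sigma_{Z_t}$ to finite sets is $\rho_{f_t}$, and
\begin{equation}\label{identity}
\rho_{f_t}(J([0,t]))+\sigma_{Z_t}(\{K\text{ infinite}\})=E_\PP[Z_t].
\end{equation}
\item Let $0\le s<t$. Then $\F_r=\F_s\vee\G_r$ for all $r\in[s,t]$ if and only if $K\cap(s,1]$ is $\Lambda_t$-a.s. finite.
\item Assume that $\dot u\in L^p[0,1]$ a.s., where $2\le p\le\infty$. Then $\Lambda_t$-almost every $K$ either is finite or satisfies $G_{\alpha_p}(K)=\infty$. Moreover, the following are equivalent:
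\begin{enumerate}[(1)]
\item the filter has a realizable inverse on $[0,t]$;
\item $K$ is $\Lambda_t$-a.s. finite;
\item $G_{\alpha_p}(K)<\infty$, $\Lambda_t$-a.s.;
\item for each $r\le t$ there is a Borel functional $T_r$ such that, for every $h\in H^1$, $T_r(Y^h)$ is $\PP$-integrable with mean $h_r$.
\end{enumerate}
They hold if $K$ has upper box dimension less than $\alpha_p$, $\Lambda_t$-a.s. They also hold if the intensity $\lambda$ of $\Lambda_t$ satisfies $\int_0^1\lambda^{1-\alpha_p}ds<\infty$.
\end{enumerate}
If $E_\PP[Z_t]<\infty$, then (b) and (c) also hold with $\sigma_{Z_t}$ in place of $\Lambda_t$.
\end{theorem}

\begin{proof}
The mass of $\sigma_{Z_t}$ is $E_\QQ[Z_t^2]=E_\PP[Z_t]$. So (a) follows from \eqref{ft} and Proposition~\ref{P1}(ii) and (iii).

By Proposition~\ref{P1}, $n_s$ is finite almost everywhere, for $\Lambda_t$ or for $\sigma_{Z_t}$, if and only if $Z_t$ is $\F_s\vee\G_1$-measurable. This is the case if $\F_t=\F_s\vee\G_t$. Conversely, assume that $Z_t$ is $\F_s\vee\G_1$-measurable, and let $r\in[s,t]$. The increments of $Y$ after $r$ are $\QQ$-independent of $\F_r$, so $Z_r=E_\QQ[Z_t|\F_r]$ is $\F_s\vee\G_r$-measurable. So is $\int_s^r\dot u_xdx$, which is the covariation of $\log Z$ and $Y$ on $[s,r]$, and hence so is $B_r$. This proves (b).

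In (c), the equivalence of (1) and (2) is (b) with $s=0$. The first assertion, the equivalence of (2) and (3), and the intensity condition come from Lemma~\ref{gap}. The right endpoints of the gaps of length at least $r$ are $r$-separated. If the upper box dimension of $K$ is less than $\alpha_p$, there are thus $O(r^{-d})$ such gaps for some $d<\alpha_p$, and summing over dyadic $r$ gives $G_{\alpha_p}(K)<\infty$.

If (1) holds, then $H^u_r(Y^h)=B_r+h_r$ by the \textsc{Cameron--Martin} theorem, which gives (4) as in \cite{Las}. If (4) holds, the same theorem gives
$$E_\PP\Big[(T_r(Y)-B_r)\exp\Big(\int_0^1\dot h\,dB\Big)\Big]=0\qquad\text{for all }h\in H^1,$$
with absolutely convergent integrals. By uniqueness of \textsc{Laplace} transforms, $T_r(Y)-B_r$ has conditional expectation zero given any finite family of increments of $B$. So $T_r(Y)=B_r$. Then $\F_t\subset\G_1$, so $Z_t$ is $\G_1$-measurable and (2) holds.
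\end{proof}

\begin{remark}
Theorem~4.1 of \cite{Las} follows from (a) and the case $p=2$ of (c) when $E_\PP[Z_t]<\infty$. If $E_\PP[Z_t]=\infty$ and $f_t\in L^2(\mu_W)$, then \eqref{source} is strict, and there is no inverse, because an inverse would force $Z_t=f_t(Y)$. Note also that, for a bounded drift, the intensity condition is $\int\sqrt\lambda<\infty$, whereas a first moment bound on $\Card K$ would require $\int\lambda<\infty$.
\end{remark}

\begin{theorem}\label{sharp}
Let $2\le p\le\infty$, and let $\varphi:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $\varphi(0)=0$. The following are equivalent:
\begin{enumerate}[(1)]
\item every filter satisfying \eqref{Gir}, with $\dot u\in L^p[0,1]$ a.s. and $G_\varphi<\infty$ $\Lambda_1$-a.s., has a realizable inverse on $[0,1]$;
\item $\liminf_{r\downarrow0}\varphi(r)/r^{\alpha_p}>0$.
\end{enumerate}
If (2) fails, there is a counterexample to (1) with $\|\dot u\|_{L^p[0,1]}\le1$.
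\end{theorem}

\begin{proof}
Write $\alpha=\alpha_p$. Under (2), $G_\varphi<\infty$ implies $G_\alpha<\infty$, and Theorem~\ref{main} gives (1).

Assume that (2) fails. For $k\geq1$ and $\ell_k\in(0,2^{-k}]$, put
$$\beta_k:=(2^{-k}/\ell_k)^{1/p},\qquad d_k:=(\beta_k\ell_k)^2=2^{-2k/p}\ell_k^{2-2/p}\le\ell_k,$$
where $1/\infty=0$. As $d_k$ is continuous in $\ell_k$ and tends to $0$ with it, we can choose $\ell_k$ so that $\varphi(d_k)\le4^{-k}d_k^\alpha$. Since $\ell_kd_k^{\alpha-1}=2^{k/(p-1)}\le2^k$, we get
\begin{equation}\label{sum}
\sum_k\varphi(d_k)\,\ell_k/d_k<\infty .
\end{equation}
Let $s_k:=\sum_{j\ge k}\ell_j$ and $E_k:=(s_{k+1},s_k]$. Put
$$\eta_k:=\frac{B_{s_k}-B_{s_{k+1}}}{\sqrt{d_k}},\qquad\xi_k:=\frac{Y_{s_k}-Y_{s_{k+1}}}{\sqrt{d_k}} .$$
Following \cite{Ts75}, set $\dot u:=-\beta_k\{\eta_{k+1}\}$ on $E_k$, where $\{\cdot\}$ is the fractional part, and $\dot u:=0$ after $s_1$. Then $\|\dot u\|_{L^p}\le1$, so \eqref{Gir} holds by \textsc{Novikov}'s criterion. Moreover $\xi_k=\eta_k-\{\eta_{k+1}\}$. It follows that $Y$ and $\{\eta_1\}$ determine all the $\{\eta_k\}$, hence $\dot u$ and $B$. The variables
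$$\psi=\exp\Big(2\pi iq\eta_1+i\int_0^1h\,dY\Big),\qquad q\in\mathbb Z,\quad h\in L^\infty([0,1],\mathbb R),$$
thus form a multiplicative group which generates $\F_1$. They are therefore total in $L^2(\QQ)$.

Fix such a $\psi$, and let $\gamma:=h+2\pi q\sum_jd_j^{-1/2}1_{E_j}$. Modulo $1$ we have $\eta_1=\xi_1+\dots+\xi_{k-1}+\eta_k$. Hence $\psi=\chi_k\exp(i\int_{s_k}^1\gamma\,dY)$, where $\chi_k$ is $\F_{s_k}$-measurable and $|\chi_k|=1$. For $t_n>s_k$ this gives
$$E_\QQ[\psi_\bt|\F_{s_k}]=\chi_k\exp\Big(-\frac12\int_{s_k}^1\gamma^2ds\Big)\prod_{j\le n}i\gamma(t_j).$$
By Proposition~\ref{P1}(iii), $K\cap(0,1]$ is, under $\sigma_\psi$, a \textsc{Poisson} process of intensity $\gamma^2$. For $q\ne0$ it is infinite, since $\ell_j/d_j\ge1$. Then $\psi$ is not $\G_1$-measurable, and the filter has no inverse.

For any $q$, the number $\nu_k:=\Card(K\cap E_k)$ has mean $O(\ell_k/d_k)$. The points of $K$ cut $E_k$ into at most $\nu_k+1$ intervals. The function $\varphi$ is subadditive, and $\varphi(x)\le\varphi(d_k)(1+x/d_k)$. Therefore
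$$G_\varphi(K)\le\varphi(1)\big(n_{s_1}(K)+1\big)+\sum_k\varphi(d_k)\big(\nu_k+1+\ell_k/d_k\big),$$
which has finite mean by \eqref{sum}. So the contraction $\Pi_{\{G_\varphi=\infty\}}$ vanishes on a total set, and it is zero. In particular $G_\varphi<\infty$, $\Lambda_1$-a.s.
\end{proof}

\section{Second application: the innovation problem}\label{S5}

Let $X$ be an observation process whose law, under a probability $\QQ$, is $f\mu_W$ with $f>0$ a.e. It is known \cite{Kai} that $X=I+\int_0^\cdot a_sds$, where, in the augmented filtration of $X$, the process $a$ is predictable with $\int_0^1a^2ds<\infty$ a.s., and $I$ is a Brownian motion. Moreover $f(X)=\exp(\int_0^1a\,dX-\frac12\int_0^1a^2ds)$. In a signal plus noise model, $a$ is the filtered signal and $I$ is the innovation. The \emph{innovation conjecture} holds for $X$ when $I$ and $X$ have the same augmented filtration. Criteria in the form of an equality are given in \cite{U15} and \cite[Corollary~5.1]{Las}. The process $I$ has the representation property in the filtration of $X$, so Section~\ref{S3} provides spectral measures $\sigma^I_\psi$ relative to $I$.

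\begin{corollary}
Assume that $f>0$ a.e. and that $a\in L^p[0,1]$ a.s., where $2\le p\le\infty$. The following are equivalent:
\begin{enumerate}[(1)]
\item the innovation conjecture holds for $X$;
\item $G_{\alpha_p}<\infty$ almost surely for the probability $\sigma^I_{f(X)^{-1/2}}$;
\item $G_{\alpha_p}<\infty$ almost everywhere for $\sigma^I_{X_r}$, for each rational $r\in[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under $\PP:=f(X)^{-1}\QQ$, the process $B:=X$ is a Brownian motion, and $I$ is the output of the filter with drift $-a$. For this filter $Z_1=1/f(X)$, so \eqref{Gir} holds and $\QQ$ is the probability of Section~\ref{S2}. Theorem~\ref{main} shows that (1) and (2) are equivalent. By Lemma~\ref{gap} and Proposition~\ref{P1}(iii), condition (3) means that $\F_1=\G_1$. By the proof of Theorem~\ref{main}(b), this is also equivalent to (1).
\end{proof}

\section{Limits of invertible filters, and further developments}\label{S6}

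A filter whose energy is bounded by a constant is a limit of invertible ones. Indeed, the filter with the delayed drift $\dot u_{s-1/j}1_{\{s>1/j\}}$ can be inverted step by step. The next result shows that $\sigma_{Z_1}$ is the limit of the classical spectral measures along such approximations. It also expresses the criterion of Theorem~\ref{main} in terms of these measures alone. For other conditions under which invertibility passes to the limit, see \cite{U10}.

\begin{corollary}
Let $\mathbf F^{u^j}$ be filters which have realizable inverses on $[0,1]$, with output densities $f^j$. Assume that $\int_0^1(\dot u^j)^2ds$ is bounded by a constant independent of $j$, and that $\int_0^1(\dot u^j-\dot u)^2ds\to0$ in probability. Then $\rho_{f^j}(A)\to\sigma_{Z_1}(A)$ for every cylinder $A$. If moreover $\dot u\in L^p[0,1]$ a.s., where $2\le p\le\infty$, then $\mathbf F^u$ has a realizable inverse on $[0,1]$ if and only if
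\begin{equation}\label{tight}
\lim_{x\to\infty}\ \liminf_{j\to\infty}\ \rho_{f^j}(G_{\alpha_p}>x)=0 .
\end{equation}
\end{corollary}

\begin{proof}
For $t\in(0,1]$, a constant $c$ and a predictable $a\in L^2([0,t]\times\Omega,ds\otimes\PP)$, put
$$V_t(c,a):=Z_t^{-1/2}\Big(c+\int_0^ta_sZ_s^{1/2}\,dY_s\Big).$$
This is a unitary map onto $L^2(\F_t,\PP)$. Define $V^j_t$ in the same way from $u^j$. Since $Z^j\to Z$ uniformly in probability, $V^j_t(c,a)\to V_t(c,a)$ in probability. The norms are equal, so the convergence holds in $L^2(\PP)$. Hence $(V_t^j)^{-1}\to V_t^{-1}$ strongly.

Take $\psi=Z_1$ and $\psi^j=Z^j_1$. By \eqref{iter}, $V_{t_n}^{-1}$ sends $Z_{t_n}^{-1/2}\psi_\bt$ to the pair formed by $c(\bt)$ and $(Z_s^{-1/2}\psi_{\bt,s})_s$. The energy bound makes $(Z_1^j)$ bounded in $L^2(\PP)$, so $(Z^j_1)^{1/2}\to Z_1^{1/2}$ in $L^2(\PP)$. By induction on $n$ and dominated convergence, $c^j\to c$ in $L^2(\Delta_n)$ and $(Z^j_{t_n})^{-1/2}\psi^j_\bt\to Z_{t_n}^{-1/2}\psi_\bt$ in $L^2(d\bt\otimes\PP)$. By Theorem~\ref{main}, the spectral measure of $Z_1^j$ relative to the $j$-th output is $\rho_{f^j}$. This proves the convergence on cylinders.

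The set $\{G_{\alpha_p}>x\}$ is an increasing union of cylinders, so
$$\sigma_{Z_1}(G_{\alpha_p}>x)\le\liminf_j\rho_{f^j}(G_{\alpha_p}>x).$$
Thus \eqref{tight} implies invertibility, by Theorem~\ref{main}. The converse holds because $G_{\alpha_p}(K)\le\Card K$ and $\{\Card K>x\}$ is a cylinder.
\end{proof}

Lemma~\ref{gap} also limits the kind of information that a filter can lose. The last result rests on an example where the spectral set is infinite, so that finiteness criteria alone lead to no contradiction. A closely related spectral set was computed in \cite{Wa}, and we borrow from that paper the use of correlated Brownian motions. We put $\sgn0=1$.

\begin{corollary}
Let $b$ be an $(\F_t)$-predictable process such that $\int_0^1|b_s|^pds$ is bounded by a constant, for some $p\in(2,\infty)$. Then no process $X$ adapted to the filtration of $B$ satisfies
$$X_t=\int_0^t\sgn(X_s)\,dB_s+\int_0^tb_s\,ds,\qquad t\in[0,1].$$
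In particular, \textsc{Tanaka}'s equation with a bounded path-dependent drift has no strong solution starting from $0$.
\end{corollary}

\begin{proof}
Suppose that $X$ exists. The filter with drift $\dot u:=\sgn(X)b$ satisfies \eqref{Gir}, and $X=\int_0^\cdot\sgn(X)dY$ is a Brownian motion under $\QQ$. Let $g$ be its last zero in $[0,1]$, and let $\psi:=\sgn X_1$. For $s<1$ we have, almost surely,
\begin{equation}\label{surv}
\{g<s\}=\{|X_s|+Y_{s+v}-Y_s>0\ \text{ for all }v\in[0,1-s]\}.
\end{equation}
Reflecting $X$ after its first zero in $[s,1]$ leaves $Y$ unchanged and preserves the conditional law of $X$ given $\F_s$. Hence $E_\QQ[\psi|\F_s\vee\G_1]=\psi1_{\{g<s\}}$. By Proposition~\ref{P1}, $K$ is $\sigma_\psi$-a.s. infinite and, with $\tau:=\min K$, we have $\Pi_{\{\tau<s\}}\psi=\psi1_{\{g<s\}}$. We show that $G_{\alpha_p}<\infty$, $\sigma_\psi$-a.s., which contradicts Lemma~\ref{gap}.

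Fix $0<\delta<\alpha_p/6$. On an extension of the space, let $W$ be a Brownian motion independent of $\F_1$, and put
$$D:=\sup_{0<v\le1}\frac{|W_v|}{v^{1/2-\delta}},\qquad\varepsilon:=\inf_{0<v\le1-g}\frac{|X_{g+v}|}{v^{1/2+\delta}} .$$
The variable $D$ has all its moments. By scaling, $\varepsilon$ is at least the same infimum over $(0,1]$ for a Brownian meander. By \cite{Im}, the law of the meander has the square integrable density $\sqrt{\pi/2}\,R_1^{-1}$ with respect to that of a three-dimensional \textsc{Bessel} process $R$ starting from $0$. The probability that $\inf_{v\ge y}R_v<x$ is at most $xE[1/R_y]\le x/\sqrt y$. A union bound over dyadic intervals and the \textsc{Cauchy--Schwarz} inequality give $\QQ(\varepsilon<x)=O(\sqrt x)$. So $D/\varepsilon$ has a finite moment of some positive order.

Let $r=2^{-j}$ and $z:=1-r^{6\delta}$, with $j$ so large that $z\ge\frac12$. For $x\ge0$, let $x^+$ be the multiple of $r$ in $(x+r,x+2r]$. For a multiple $s<1$ of $r$, we have $\Pi_{\{\tau^+=s\}}\psi=\psi1_{\{g^+=s\}}$. This variable is the product of an $\F_s$-measurable variable with values in $\{0,\pm1\}$ and the indicator of \eqref{surv}.

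By Proposition~\ref{P1}(iii) and \textsc{Mehler}'s formula, $\int_{\{\tau^+=s\}}z^{n_s}d\sigma_\psi$ is the expectation of the product of this variable with a copy in which $Y_{s+v}-Y_s$ is replaced by $z(Y_{s+v}-Y_s)+\sqrt{1-z^2}\,W_v$. On $\{g<s\}$ we have $Y_{s+v}-Y_s=|X_{s+v}|-|X_s|$. So $\int_{\{\tau^+=s\}}(1-z^{n_s})d\sigma_\psi$ is the probability that $g^+=s$ and that
$$(1-z)|X_s|+z|X_{s+v}|+\sqrt{1-z^2}\,W_v\le0\qquad\text{for some }v\in[0,1-s].$$
On this event, $y:=s+v-g\ge\max(r,v)$ satisfies
$$z\,\varepsilon\,y^{1/2+\delta}\le\sqrt{1-z^2}\,D\,y^{1/2-\delta},$$
which forces $D/\varepsilon\ge r^{-\delta}/3$. Summing over $s$, we obtain
$$(1-e^{-1})\,\sigma_\psi\big(\tau^+<1,\ n_{\tau^+}>r^{-6\delta}\big)\le\QQ\big(D/\varepsilon\ge r^{-\delta}/3\big).$$
The right-hand side is summable in $j$. By the \textsc{Borel--Cantelli} lemma, $\sigma_\psi$-a.s. we have $n_{\tau+2r}\le r^{-6\delta}$ for all large $j$. Hence $t_n-\tau=O(n^{-1/(6\delta)})$, and
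$$G_{\alpha_p}(K)\le\sum_n(t_n-\tau)^{\alpha_p}<\infty .$$
This is the required contradiction.
\end{proof}

\end{document}
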